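\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Ncov}{\mathscr{N}}
\newcommand{\risk}{\mathscr{R}}
\newcommand{\emp}{\widehat{\mathscr{R}}_n}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Hiding RNN from their kernel:\\ The exact price of discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under suitable conditions, a residual recurrent neural network (RNN) that reads $T$ samples of a path is a linear function of the signature of the path, up to an error of order $1/T$. We determine what this error costs, by constructing \emph{invisible} networks, whose continuous-time output and kernel norm are exactly zero. Invisible tanh networks can imitate any tanh network once their weight norm reaches $(1+\eps)\log T$, and the constant $1$ is optimal. For general Lipschitz cells of kernel norm at most $B\le1$, the worst-case generalization gap with $n\le 2^{dT}$ examples in dimension $d$ is of exact order $B/\sqrt n+\min\{1/T,(d/\log n)^{3/2}\}$. The $1/T$ term of the known bound is therefore necessary up to sample size $\exp(dT^{2/3})$, and can be improved beyond it.
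\end{abstract}

\section{Introduction}

Residual networks are often studied through the ordinary differential equations (ODE) that they discretize \citep{chen2018}. For recurrent neural networks (RNN), this point of view leads to a kernel method. \citet{fmvb} show that the output of the ODE is a scalar product $\langle\alpha,S(\bar X)\rangle$ between a sequence of tensors $\alpha$, determined by the weights, and the signature of the input. They deduce that a family of networks with $\|\alpha\|\le B$, trained on $n$ sequences of length $T$, has a generalization gap of order at most
\begin{equation}\label{eq:known}
\frac{B}{\sqrt n}+\frac1T .
\end{equation}
The bound does not count parameters and is not tied to an architecture. They also propose $\|\alpha\|^2$ as a penalty for training stable networks.

The second term of \eqref{eq:known} looks like an artifact of the proof. It does not vanish as $n\to\infty$, and the discretization error of a given network affects its training and test risks alike. On the other hand, $\alpha$ describes only the ODE, whereas predictions are made by the discrete network. The question is thus how much computation can take place inside the discretization error, where the kernel does not see it.

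\paragraph{Contributions.} We call a network invisible if its continuous-time output vanishes identically, which forces $\alpha=0$. We first find a five-neuron invisible tanh network with a nonzero discrete output, and use it to hide arbitrary tanh networks. As $T\to\infty$, eight additional neurons and weights of norm $\beta\log T$ suffice when $\beta>1$, while hiding with bounded width and readout is impossible when $\beta<1$ (Theorem~\ref{thm:threshold}). We then show that, under the hypotheses of \citet{fmvb}, the optimal form of \eqref{eq:known} is
\[
\frac{B}{\sqrt n}+\min\Big\{\frac1T,\Big(\frac{d}{\log n}\Big)^{3/2}\Big\},
\]
up to constants that do not depend on $n$, $T$, or the input dimension $d$ (Theorem~\ref{thm:gap}). The lower bound comes from invisible networks that memorize arbitrary labels. They exist for higher-order Runge--Kutta schemes as well (Theorem~\ref{thm:shatter}). The upper bound comes from a sharp limit on memory: whatever its width, a Lipschitz RNN retains $O(d\eps^{-2/3})$ bits about an input of bounded variation when its state is read at precision $\eps$.

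\paragraph{Related works.} \citet{ott2021} observe experimentally that neural ODE trained with a coarse solver can use its error as a feature. \citet{sander2022} give tight bounds on the distance between a residual network and its ODE, together with an example in which oscillating weights are aliased by the grid. \citet{marion2024} give conditions under which training preserves the ODE structure. These works do not prove statistical lower bounds, and to our knowledge it was not known whether the $1/T$ term of \eqref{eq:known} is needed. Bounds without this term are available for continuous-time models \citep{hanson2024}, or at the cost of a dependence on the number of parameters \citep{chen2020,marion2023,bleistein2024}. The lower bounds of \citet{koiran1998} and \citet{pour2023} concern non-residual networks with no constraint on a kernel norm. \citet{albertini1993} prove that generic continuous-time RNN are determined by their input--output map. Our tanh networks are not generic in their sense, since several neurons receive no input.

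We borrow three classical ideas. Functions that fool a quadrature rule are standard in information-based complexity \citep{traub1988}. Lipschitz classes are controlled through the entropy of their domain by \citet{luxburg2004}. Splitting a compact set into small cells before applying a probabilistic estimate, so as to gain $1/2$ in an exponent, is in the spirit of \citet{makovoz1996}.

\paragraph{Mathematical context.} The setting is that of \citet{fmvb}. Fix $L\in(0,1)$ and let $\X$ be the set of continuous paths $X:[0,1]\to\R^d$ with $X_0=0$ and total variation $\|X\|_{TV;[0,1]}\le L$. The network observes the samples $x_j=X_{j/T}$, $1\le j\le T$. Vector norms are Euclidean, and $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\Ncov(S,\eps)$ for the least number of balls of radius $\eps$ that cover a set $S$. The positive constants $c$ and $C$ may change from line to line.

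\paragraph{Recurrent networks and their kernel.} A network of width $e$ consists of a cell $f:\R^e\times\R^d\to\R^e$ and a linear readout $\psi:\R^e\to\R$. Its states and outputs are
\begin{equation}\label{eq:rnn}
h_0=0,\qquad h_{j+1}=h_j+\frac1Tf(h_j,x_{j+1}),\qquad z_j=\psi(h_j),
\end{equation}
and its continuous-time version is
\begin{equation}\label{eq:ode}
H_0=0,\qquad \dot H_t=f(H_t,X_t).
\end{equation}
We often specify a cell by writing its ODE. A \emph{tanh network} has $f(h,x)=\tanh(Uh+Vx+b)$, and we let $W=(U\ \ V)$.

On smooth functions of $(h,x)$, define the derivations $D_i=\partial/\partial x^i$ for $i\le d$ and $D_{d+1}=\frac{2}{1-L}\langle f,\nabla_h\rangle$. The kernel coefficients of a network with a smooth cell are
\[
\alpha^{(i_1,\dots,i_k)}=\frac1{k!}\,(D_{i_1}\cdots D_{i_k}\psi)(0,0),\qquad k\ge0,\quad 1\le i_1,\dots,i_k\le d+1,
\]
and its \emph{kernel norm} $\|\alpha\|$ is the $\ell^2$ norm of this family. \citet{fmvb} make two assumptions.
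\begin{itemize}
\item[$(A_1)$] The cell is $K_f$-Lipschitz in each of its two arguments.
\item[$(A_2)$] The cell is smooth and $\sum_k\big((d+1)^k\Lambda_k/k!\big)^2<\infty$.
\end{itemize}
Here $\Lambda_k$ is the supremum of $\|D_{i_1}\cdots D_{i_k}\mathrm{Id}\|$ over all indices and over the ball of radius $M+L$ in $\R^{e+d}$, where $M=\exp(K_f)\sup_{\|x\|\le L}\|f(0,x)\|$. Their Propositions~1 and~3 and Theorem~1 state that, under these assumptions, $\|H_t\|\le M$, $\|\alpha\|<\infty$, and
\begin{equation}\label{eq:embedding}
\big|z_T-\langle\alpha,S(\bar X)\rangle\big|\le\|\psi\|_\op\frac{c_1}{T},\qquad \|S(\bar X)\|\le\frac2{1-L},
\end{equation}
with $c_1=K_f\exp(K_f)\big(L+\exp(K_f)\sup_{\|h\|\le M,\|x\|\le L}\|f(h,x)\|\big)$. The feature map $S(\bar X)$ is the normalized signature of the time-augmented path, and we need no other property of it. By their Proposition~5, a tanh network satisfies $(A_2)$ when $\|W\|_F$ is below a positive threshold depending only on $e$, $d$, and $L$.

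\paragraph{Overview.} Section~\ref{sec:hide} constructs invisible tanh networks and draws the consequences for regularization. Section~\ref{sec:gen} treats general cells and gives the optimal generalization bound. The scope of the results is discussed in Section~\ref{sec:discussion}. The proofs are gathered in the appendices.

\section{Hiding an RNN from the kernel}\label{sec:hide}

\paragraph{Roadmap.} We check that invisible networks have zero kernel norm (Proposition~\ref{prop:zero}) and exhibit a signal that exists only in discrete time (Proposition~\ref{prop:five}). Amplifying this signal gives Theorem~\ref{thm:threshold}. Proposition~\ref{prop:small} is a variant with fixed $T$ and small weights.

\subsection{Invisible networks}

\begin{definition}
A network with a smooth cell satisfying $(A_1)$ is \emph{invisible} if $\psi(H_t)=0$ for all $t\in[0,1]$ and all $X\in\X$.
\end{definition}

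\begin{proposition}\label{prop:zero}
All the kernel coefficients of an invisible network are zero.
\end{proposition}

The penalty $\|\alpha\|^2$ and all its truncations therefore vanish on such a network. Subtracting two copies of the same network gives a trivial example, whose discrete output is zero too. A nontrivial example requires an identity that holds along the ODE and is broken by \eqref{eq:rnn}. The addition formulas for hyperbolic functions provide one.

\begin{proposition}\label{prop:five}
Consider the tanh network with five neurons $(o,p,q,r,s)$ given by
\[
\dot o=\tanh 1,\quad \dot p=\tanh(\tau+1),\quad \dot q=\tanh(\tau-1),\quad \dot r=\tanh\frac{p-q}2,\quad \dot s=\tanh\tau,
\]
where $\tau=o/\tanh1$, with the readout $\delta=r-s\tanh1$. This network is invisible. Its discrete outputs satisfy $\delta_0=0$ and, for absolute constants $c$ and $C$,
\[
c\,\frac{(j-1)^3}{T^4}\le\delta_j\le C\,\frac{(j-1)^3}{T^4},\qquad 1\le j\le T.
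\]
\end{proposition}

\subsection{From five neurons to any network}

A network containing these five neurons can detect that it is being run in discrete time, and release its prediction only in that case. The next theorem gives the size of the weights needed to do so.

\begin{theorem}\label{thm:threshold}
Let $\beta>0$.
\begin{itemize}
\item[$(i)$] Every invisible tanh network of width $e$ with $\|W\|_F\le\beta\log T$ satisfies
\[
\sup_{X\in\X}|z_T|\le\beta(1+\sqrt e)\,\|\psi\|_\op\,T^{\beta-1}\log T .
\]
\item[$(ii)$] Assume that $\beta>1$, and fix any tanh network of width $e$, with output $z_T$. For all large $T$ there is an invisible tanh network of width $e+8$, with weights $\widetilde W$, readout $\widetilde\psi$, and output $\tilde z_T$, such that, as $T\to\infty$,
\[
\|\widetilde W\|_F=\beta\log T+O(1),\qquad \|\widetilde\psi\|_\op=O(1),\qquad \sup_{X\in\X}|\tilde z_T-z_T|=O\big((\log T)^{-1/2}\big).
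\]
\end{itemize}
\end{theorem}

For bounded width and readout, there is thus a sharp transition at $\|W\|_F=\log T$. Below it, invisible networks asymptotically compute zero. Above it, they reproduce any given tanh network. We do not claim that the networks in $(ii)$ satisfy $(A_2)$. The penalty is defined without this assumption, which is not enforced in the experiments of \citet{fmvb}. Enforcing it does not help if the width and the readout are free.

\begin{proposition}\label{prop:small}
Let $T\ge3$ and $\eps>0$, and fix any tanh network of width $e$. There is an invisible tanh network of width $2e+7$ such that $\sup_{X\in\X}|\tilde z_T-z_T|\le\eps$. If a larger width is allowed, one can require in addition that $\|\widetilde W\|_F\le\eps$ and that $(A_2)$ holds.
\end{proposition}

Let $\emp$ be the empirical risk for a continuous loss of $z_T$. It follows that, for every sample and every $\lambda\ge0$,
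\[
\inf_{\text{tanh networks satisfying }(A_2)}\big(\emp+\lambda\|\alpha\|^2\big)=\inf_{\text{all tanh networks}}\emp .
\]
In particular, the kernel norm alone gives no stability guarantee for the discrete network.

\section{Memorization and generalization}\label{sec:gen}

We now keep the constant in front of $1/T$ in \eqref{eq:embedding} bounded. A network, of any width, is called \emph{normalized} if it satisfies $(A_1)$ with $K_f=1$, and if $\|f(0,0)\|\le1$ and $\|\psi\|_\op\le1$. For such networks, $M+L<7$ and $c_1$ is at most an absolute constant.

\subsection{What invisible networks can memorize}

\citet[Section~5]{fmvb} suggest that a scheme of order $p$ would turn $1/T$ into $1/T^p$. We therefore allow \eqref{eq:rnn} to be replaced by an explicit Runge--Kutta scheme
\begin{equation}\label{eq:rk}
\mathsf k_i=f\Big(h_j+\frac1T\sum_{l<i}\mathsf a_{il}\mathsf k_l,\ X_{(j+\mathsf s_i)/T}\Big),\qquad h_{j+1}=h_j+\frac1T\sum_i\mathsf b_i\mathsf k_i ,
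\end{equation}
with finitely many stages. We assume that $\sum_i\mathsf b_i=1$ and that the offsets $\mathsf s_i$ and the nodes $\mathsf c_i=\sum_{l<i}\mathsf a_{il}$ lie in $[0,1]$. Recursion \eqref{eq:rnn} is the one-stage scheme with $\mathsf s_1=1$. A class of networks \emph{shatters} the paths $X^1,\dots,X^N$ with margin $\gamma$ if, for every $y\in\{-1,1\}^N$, one of its members satisfies $y_\nu z_T(X^\nu)\ge\gamma$ for all $\nu$.

\begin{theorem}\label{thm:shatter}
Fix a scheme \eqref{eq:rk}. There are $c_0,c>0$, depending only on the scheme, with the following property. For all integers $d\ge1$, $N\ge2$, and $1\le m\le c_0T$, the invisible normalized networks of width $dm+3$ that satisfy $(A_2)$ shatter some $N$ paths of $\X$ with margin
\[
\gamma=c\min\Big\{\frac1T,\ \frac{L}{m^{3/2}N^{1/(dm)}}\Big\}.
\]
\end{theorem}

Taking $m$ of order $T^{2/3}$, we see that networks of zero kernel norm shatter $\exp(dT^{2/3})$ paths with a margin of order $1/T$. For recursion \eqref{eq:rnn}, this is the largest margin allowed by \eqref{eq:embedding}. If $N$ is polynomial in $T$, a width independent of $T$ is enough.

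The cells in the proof oscillate at frequency $T$. For recursion \eqref{eq:rnn}, the oscillations can be removed at a logarithmic cost.

\begin{proposition}\label{prop:smooth}
Let $k\ge1$. There is $c>0$, depending only on $k$ and $L$, such that the following holds for recursion \eqref{eq:rnn} and $2\le N\le\exp(cT)$. The invisible normalized networks that satisfy $(A_2)$, and whose cells have derivatives of orders $1,\dots,k$ bounded by $1$ in operator norm, shatter some $N$ paths of $\X$ with margin $c\,T^{-1}(\log N)^{-k(k+1/2)}$.
\end{proposition}

\subsection{What no network can memorize}

From now on, networks are run with \eqref{eq:rnn}. Paths of bounded variation have metric entropy of order $1/\eps$ in $L^1$. The states that they produce have a smaller entropy exponent, however wide the network is.

\begin{proposition}\label{prop:memory}
There are absolute constants $c$ and $C$ such that, for every normalized network, every $j\le T$, and every $\eps>0$,
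\[
\log\Ncov\big(\{h_j(X):X\in\X\},\eps\big)\le Cd\,(L/\eps)^{2/3}.
\]
Conversely, for $1\le m\le cT$, some normalized network has $2^{dm}$ final states at mutual distance at least $cLm^{-3/2}$.
\end{proposition}

A cell matters only on the states that it reaches. This yields a bound that needs neither smoothness nor a kernel. Let $(X^{(i)},y^{(i)})$, $1\le i\le n$, be an i.i.d.\ sample $\mathscr D_n$ in $\X\times\{-1,1\}$. We use the hinge loss, which meets the requirements of \citet[Theorem~2]{fmvb}. For a network $\theta=(f,\psi)$, let
\[
\risk(\theta)=\esp\big(1-yz_T(X)\big)_+,\qquad \emp(\theta)=\frac1n\sum_{i=1}^n\big(1-y^{(i)}z_T(X^{(i)})\big)_+ .
\]

\begin{proposition}\label{prop:uniform}
There is an absolute constant $C$ such that, for all $d,T\ge1$, $n\ge2$, and all distributions,
\[
\esp\sup_{\theta\ \mathrm{normalized}}\big|\risk(\theta)-\emp(\theta)\big|\le C\Big(\frac d{\log n}\Big)^{3/2}.
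\]
\end{proposition}

\subsection{The optimal generalization bound}

Let $\Theta$ be a finite family of normalized networks, of a common but arbitrary width, that satisfy $(A_2)$ and $\|\alpha\|\le B$. Such a family is covered by \citet[Theorem~2]{fmvb}. Let $\widehat\theta_n$ minimize $\emp$ over $\Theta$, and set
\[
\Delta(n,T,d,B)=\sup\ \esp\big[\risk(\widehat\theta_n)-\emp(\widehat\theta_n)\big],
\]
where the supremum runs over all such families and all distributions.

\begin{theorem}\label{thm:gap}
There are $c$, $C$, and $T_0$, depending only on $L$, such that for all $d\ge1$, $T\ge T_0$, $2\le n\le2^{dT}$, and $0\le B\le1$,
\[
c\Big(\frac B{\sqrt n}+\Gamma\Big)\le\Delta(n,T,d,B)\le C\Big(\frac B{\sqrt n}+\Gamma\Big),\qquad\text{where}\quad\Gamma=\min\Big\{\frac1T,\Big(\frac d{\log n}\Big)^{3/2}\Big\}.
\]
Moreover, there are a distribution and a family $\Theta$ with $B=0$ such that, for every sample and every minimizer $\widehat\theta_n$,
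\begin{equation}\label{eq:sure}
\prob\big(\widehat\theta_n\text{ misclassifies }(X,y)\mid\mathscr D_n\big)\ge\emp(\widehat\theta_n)+c\,\Gamma .
\end{equation}
\end{theorem}

The upper bound holds, with the same proof, for infinite families and for all $B$ and $n\ge2$. Inequality \eqref{eq:sure} concerns the misclassification probability, which is the quantity bounded by \citet{fmvb}. It shows that their $1/T$ term can be improved by at most a constant factor when $\log n\le dT^{2/3}$. For larger samples, the upper bound replaces this term by the smaller and optimal $(d/\log n)^{3/2}$.

\section{Discussion and conclusion}\label{sec:discussion}

\paragraph{Role of the architecture.} Theorem~\ref{thm:threshold} and Proposition~\ref{prop:small} concern ordinary tanh networks. The lower bounds of Section~\ref{sec:gen} use cells built for the purpose. They limit every guarantee that depends only on the kernel norm and on the constants of the normalization, as \eqref{eq:known} does. They do not preclude better bounds for a specific architecture with bounded weights.

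\paragraph{Higher-order schemes.} For a fixed smooth cell and a smooth input, a scheme of order $p$ does have an error of order $1/T^p$. Theorem~\ref{thm:shatter} shows that this gain is not uniform under $(A_1)$, $(A_2)$, and a bound on the kernel norm, even when that bound is zero.

\paragraph{Regularization.} Our examples describe the penalized objective. We do not claim that gradient descent finds them, and they are compatible with the penalty being useful in practice. They show that a guarantee must also control the discretization error. For tanh networks, \eqref{eq:tanh-error} below does so with a factor $\exp(\|U\|_\op)/T$, whose exponential rate is optimal by Theorem~\ref{thm:threshold}.

\paragraph{Conclusion.} The error made in passing from an RNN to its kernel representation can carry the entire prediction of a tanh network, or the labels of exponentially many sequences. Its worst-case statistical cost is $\min\{1/T,(d/\log n)^{3/2}\}$. The exact cost when $n>2^{dT}$, and the exact logarithmic factor for cells with $k$ bounded derivatives, remain open.

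\appendix

\section{Mathematical details}

\subsection{Standard inequalities}

Let $f$ be $K$-Lipschitz in $h$, and let $(h_j)$ follow \eqref{eq:rnn}. If a sequence satisfies $g_0=0$ and $\|g_{j+1}-g_j-\frac1Tf(g_j,x_{j+1})\|\le\eta_j$, then $\|g_{j+1}-h_{j+1}\|\le(1+K/T)\|g_j-h_j\|+\eta_j$. Hence
\begin{equation}\label{eq:gronwall}
\|g_T-h_T\|\le\exp(K)\sum_{j<T}\eta_j .
\end{equation}

We also use three facts from \citet[Sections~4.2, 7.2, and~7.4]{vershynin2018}.
\begin{itemize}
\item A ball of radius $R$ in $\R^D$ is covered by $(1+2R/\eps)^D$ balls of radius $\eps$.
\item (Sudakov--Fernique.) If two centered Gaussian processes satisfy $\esp(Y_s-Y_t)^2\le\esp(Z_s-Z_t)^2$ for all $s,t$, then $\esp\sup_tY_t\le\esp\sup_tZ_t$.
\item (Sudakov.) If $S$ is a bounded subset of a Euclidean space and $G$ is a standard Gaussian vector, then $\log\Ncov(S,\eps)\le C\eps^{-2}\big(\esp\sup_{s\in S}\langle G,s\rangle\big)^2$, with $C$ absolute.
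\end{itemize}

\subsection{Additive functionals of a path of bounded variation}

\begin{lemma}\label{lem:cells}
For every integer $m\ge1$, the set $\X$ is a union of at most $10^{3dm}$ classes with the following property. For each class there are centers $o_j\in\R^d$ and radii $r_j$, with $\frac1T\sum_{j=1}^Tr_j\le4L/m$, such that all its members satisfy $\|x_j-o_j\|\le r_j$ for $1\le j\le T$.
\end{lemma}

\begin{proof}
Split $\{1,\dots,T\}$ into $m'\le m$ consecutive blocks of at most $\lceil T/m\rceil$ indices. Let $j_1<\dots<j_{m'}$ be their first indices, and put $j_0=0$ and $j_{m'+1}=T$. For $1\le i\le m'+1$, let
\[
k_i=1+\Big\lfloor\frac mL\|X\|_{TV;[j_{i-1}/T,\,j_i/T]}\Big\rfloor .
\]
These positive integers sum to at most $3m$, so there are at most $2^{3m}$ possible sequences $(k_i)$. Fix one, and let $o_0=x_0=0$. If $x_{j_{i-1}}$ is within $L/m$ of $o_{j_{i-1}}$, then $x_{j_i}$ lies in the ball of radius $(k_i+1)L/m$ around $o_{j_{i-1}}$. Cover this ball by $(2k_i+3)^d\le5^{dk_i}$ balls of radius $L/m$, and let $o_{j_i}$ be the center of one that contains $x_{j_i}$. Altogether there are at most $2^{3m}5^{3dm}$ choices, each of which defines a class.

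Take $r_{j_i}=L/m$. For the other indices $j$ of block $i$, of which there are at most $T/m$, take $o_j=o_{j_i}$ and $r_j=(1+k_{i+1})L/m$. Then $\frac1T\sum_jr_j\le\frac Lm+\frac1m\sum_ik_{i+1}\frac Lm\le\frac{4L}m$.
\end{proof}

\begin{lemma}\label{lem:additive}
Let $\varphi_1,\dots,\varphi_T$ be $1$-Lipschitz maps from $\R^d$ to a Euclidean space, and let $S=\{\frac1T\sum_j\varphi_j(x_j):X\in\X\}$. Then $\log\Ncov(S,\eps)\le Cd(L/\eps)^{2/3}$ for all $\eps>0$, with $C$ absolute.
\end{lemma}

\begin{proof}
The set $S$ lies within $L$ of the image of the zero path, so we may assume that $\eps<L$. Apply Lemma~\ref{lem:cells} with $m=\lceil(L/\eps)^{2/3}\rceil$, and let $S'$ be the image of one class. Let $G$ and $G'$ be standard Gaussian vectors in the target space and in $\R^d$. Applying the Sudakov--Fernique inequality for each $j$ separately, we get
\begin{align*}
\esp\sup_{s\in S'}\langle G,s\rangle&\le\frac1T\sum_j\esp\sup_{\|x-o_j\|\le r_j}\langle G,\varphi_j(x)-\varphi_j(o_j)\rangle\\
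&\le\frac1T\sum_j\esp\sup_{\|x-o_j\|\le r_j}\langle G',x-o_j\rangle\le\frac{4L\sqrt d}m .
\end{align*}
Sudakov's inequality gives $\log\Ncov(S',\eps)\le CdL^2/(m\eps)^2$. Therefore
\[
\log\Ncov(S,\eps)\le3dm\log10+\frac{CdL^2}{m^2\eps^2}\le Cd(L/\eps)^{2/3}.\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:zero}}

We use the classical control-theoretic argument with piecewise constant inputs. Let $\Phi^i_s$ be the flow of $D_i$ on $\R^{e+d}$. For $i\le d$, it shifts the $i$th coordinate of $x$ by $s$. For $i=d+1$, it runs \eqref{eq:ode} for a time $2s/(1-L)$ with $x$ frozen. For small $s_1,\dots,s_k\ge0$, the $h$-component of $\Phi^{i_k}_{s_k}\circ\dots\circ\Phi^{i_1}_{s_1}(0,0)$ is thus a state of \eqref{eq:ode}, at a time $t<1$, for a piecewise constant input whose jumps have total size less than $L$. Replacing the jumps by short ramps gives paths of $\X$ that converge to this input in $L^1$. By Gr\"onwall's inequality, the states converge too. Hence
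\[
\psi\big(\Phi^{i_k}_{s_k}\circ\dots\circ\Phi^{i_1}_{s_1}(0,0)\big)=0 .
\]
Taking right derivatives at $0$ in $s_k,\dots,s_1$, in this order, gives $(D_{i_1}\cdots D_{i_k}\psi)(0,0)=0$. \qed

\subsection{Proof of Proposition~\ref{prop:five}}

Along the ODE, $\tau=t$ and $p-q=G(t)$, where $G(t)=\log\big(\cosh(t+1)/\cosh(t-1)\big)$. Now
\begin{equation}\label{eq:identity}
\tanh\frac{G(t)}2=\frac{\cosh(t+1)-\cosh(t-1)}{\cosh(t+1)+\cosh(t-1)}=\tanh(1)\tanh(t).
\end{equation}
Thus $\dot\delta=0$, and the network is invisible.

In discrete time, $\tau_j=j/T$ and $p_j-q_j=\frac1T\sum_{i<j}G'(i/T)$. Write $\asymp$ for equality up to absolute factors. Since $G'(t)=2\sinh2/(\cosh2t+\cosh2)$, we have $-G''(t)\asymp t$ on $[0,1]$, and so
\[
p_j-q_j-G(j/T)=\sum_{i<j}\int_{i/T}^{(i+1)/T}\big(G'(i/T)-G'(t)\big)\,dt\asymp\sum_{i<j}\frac{i+1}{T^3}\asymp\frac{j^2}{T^3}.
\]
Both $p_j-q_j$ and $G(j/T)$ lie in $[0,2]$. By \eqref{eq:identity} and the mean value theorem,
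\[
\delta_{j+1}-\delta_j=\frac1T\Big(\tanh\frac{p_j-q_j}2-\tanh\frac{G(j/T)}2\Big)\asymp\frac{j^2}{T^4}.
\]
Summing over $j$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{Part $(i)$.} For a tanh network, $\|\dot H_t\|\le\sqrt e$. Apply \eqref{eq:gronwall} to $g_j=H_{j/T}$, with $K=\|U\|_\op$ and
\[
\eta_j=\frac1T\Big(\|U\|_\op\frac{\sqrt e}T+\|V\|_\op\|X\|_{TV;[j/T,(j+1)/T]}\Big).
\]
This gives
\begin{equation}\label{eq:tanh-error}
|z_T-\psi(H_1)|\le\|\psi\|_\op\big(\sqrt e\,\|U\|_\op+L\|V\|_\op\big)\frac{\exp(\|U\|_\op)}T .
\end{equation}
The claim follows, since $\psi(H_1)=0$ and both operator norms are at most $\|W\|_F$.

\paragraph{Part $(ii)$: the network.} Fix $t_0\in(1/\beta,1)$, and let $\mu=(1+t_0)/2$ and $\nu=(1-t_0)/4$. Choose $\eta>0$ with $\eta\sqrt e\,\|\psi\|_\op\le\nu$, and let $K=\beta\log T$ and $A=\sqrt{\log T}$. We keep the $e$ neurons $h$ of the given network, add the five neurons of Proposition~\ref{prop:five}, and add three more:
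\[
\dot a=\tanh(Ka+\delta),\qquad \dot u=\tanh\big(A(\vartheta-u)\big),\qquad \dot v=\tanh\big(A(\vartheta+a-v)\big),
\]
where $\vartheta=\mu+\eta\psi(h)$. All the arguments of $\tanh$ are affine in the state. Moreover, $\|\widetilde W\|_F^2=K^2+O(A^2)$, so $\|\widetilde W\|_F=K+O(1)$.

Along the ODE, $\delta=0$. By uniqueness, $a=0$ and then $u=v$. Every linear combination of $a$ and $u-v$ is therefore an invisible readout. We now follow the three new neurons in discrete time.

\paragraph{The neuron $a$.} The sequence $(a_j)$ is nonnegative, nondecreasing, and independent of $X$. We claim that, for large $T$,
\begin{equation}\label{eq:amplifier}
a_j\ge j/T-t_0,\qquad 0\le j\le T .
\end{equation}
Let $\kappa=(t_0-1/\beta)/2$ and $j_0=\lceil\kappa T\rceil$. The claim is trivial for $j<j_0$. By Proposition~\ref{prop:five}, $Ka_{j_0}\ge\frac KT\sum_{j<j_0}\tanh\delta_j\ge c/T$, where $c$ depends on $\kappa$. Since $\delta_j\ge0$ and $\sinh$ is convex on $[0,\infty)$,
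\[
\sinh(Ka_{j+1})\ge\sinh(Ka_j)+\frac KT\cosh(Ka_j)\tanh(Ka_j)=\Big(1+\frac KT\Big)\sinh(Ka_j).
\]
Hence $\exp(Ka_j)\ge(c/T)(1+K/T)^{j-j_0}$ for $j\ge j_0$. Taking logarithms gives $a_j\ge j/T-\kappa-1/\beta-o(1)$, uniformly in $j$. This proves \eqref{eq:amplifier}.

\paragraph{The neuron $v$.} By the choice of $\eta$,
\[
|\vartheta_{j+1}-\vartheta_j|\le\nu/T\qquad\text{and}\qquad t_0+\nu\le\vartheta_j\le1-\nu .
\]
Since $v_j\le j/T$, inequality \eqref{eq:amplifier} gives $\vartheta_j+a_j-v_j\ge\nu$ for all $j$. Thus $\tanh(A\nu)\le v_T\le1$, and in particular $v_T=1+O(1/A)$.

\paragraph{The neuron $u$.} Let $g_j=\vartheta_j-u_j$, and define $R$ by $\tanh R=1-\nu/2$. Then $g_0=\mu>0$ and
\[
g_{j+1}-g_j=\vartheta_{j+1}-\vartheta_j-\tfrac1T\tanh(Ag_j),
\]
so each step has size at most $2/T$. If we had $g_j>R/A$ for all $j\le T$, we would get $u_T\ge1-\nu/2>\vartheta_T$, contradicting $g_T>0$. Therefore $(g_j)$ enters the interval $|g|\le R/A+2/T$ by time $T$. It cannot leave this interval, because $1-\nu/2>\nu$ implies that the step points toward zero whenever $|g_j|>R/A$. Hence $u_T=\mu+\eta z_T+O(1/A)$, uniformly in $X$.

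\paragraph{The readout.} Let $\lambda=(1-\mu)/a_T$. This number does not depend on $X$, and it lies in $(0,1/2]$ by \eqref{eq:amplifier}. The invisible readout $\widetilde\psi=\eta^{-1}(u-v+\lambda a)$ has bounded norm, and
\[
\tilde z_T=\eta^{-1}\big(\mu+\eta z_T-1+(1-\mu)\big)+O(1/A)=z_T+O(1/A).
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:small}}

\paragraph{Width $2e+7$.} To the given network, add the five neurons of Proposition~\ref{prop:five} and the neurons $h'\in\R^e$ and $u,v\in\R$ defined by
\[
\dot h'=\tanh(Uh+Vx+b+A\delta\mathbf 1),\qquad \dot u=\tanh(\eta\psi(h')),\qquad \dot v=\tanh(\eta\psi(h')+A\delta),
\]
where $A,\eta>0$ and $\mathbf 1=(1,\dots,1)$. Along the ODE, $\delta=0$, $h'=h$, and $u=v$. Every linear combination of $\psi(h-h')$, $u-v$, and $\delta$ is thus an invisible readout.

In discrete time, $\delta_0=\delta_1=0$, so $h'_2=h_2$ and $u_2=v_2$. For $j\ge2$ we have $\delta_j>0$. As $A\to\infty$, it follows that $h'_j\to h_2+\frac{j-2}T\mathbf 1$ for $j\ge2$, and that
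\[
u_T-v_T\to\frac1T\sum_{j=2}^{T-1}\Big(\tanh\Big(\eta z_2+\eta\frac{j-2}T\psi(\mathbf 1)\Big)-1\Big),
\]
uniformly on $\X$. Expanding $\tanh$ at zero, we obtain
\[
\psi(h_T-h'_T)+\frac T{\eta(T-2)}(u_T-v_T)\to z_T+C_\eta+O(\eta^2),
\]
where $C_\eta\in\R$ does not depend on $X$ and the error term is uniform on $\X$. We subtract $(C_\eta/\delta_T)\delta$ from this readout, then choose $\eta$ small and $A$ large.

\paragraph{Small weights.} Take such a network with error at most $\eps/3$. Let $g_\lambda$ be its final discrete output after its matrix $W$ is multiplied by $\lambda$, with the biases and readout unchanged. If $H^\lambda$ solves the rescaled ODE with input $X$, then $t\mapsto\lambda H^\lambda_{t/\lambda}$ solves the unscaled ODE on $[0,\lambda]$ with input $t\mapsto\lambda X_{t/\lambda}$. The rescaled network is therefore invisible for $0<\lambda\le1$.

The samples range over a compact set, and $g_\lambda$ is a finite composition of polynomial maps and $\tanh$. Hence $\lambda\mapsto g_\lambda$ is analytic on a neighborhood of $[0,1]$, for the supremum norm on $\X$. A continuous linear form that vanishes on all the derivatives $g_0^{(k)}$ thus vanishes on $g_1$. By the Hahn--Banach theorem, $g_1$ is within $\eps/3$ of a linear combination of $g_0^{(0)},\dots,g_0^{(N)}$, for some $N$. Furthermore,
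\[
g_0^{(k)}=\lim_{\lambda\downarrow0}\lambda^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki g_{(i+1)\lambda}.
\]
For all small $\lambda$, the original output is therefore within $\eps$ of a linear combination of $g_\lambda,\dots,g_{(N+1)\lambda}$. This combination is computed by $N+1$ invisible networks run in parallel. The resulting network has a width independent of $\lambda$ and weights of norm $O(\lambda)$. For small $\lambda$, this norm is below both $\eps$ and the threshold that ensures $(A_2)$. \qed

\subsection{Proof of Theorem~\ref{thm:shatter}}

Constants depend only on the scheme. Since $T\ge m/c_0$, taking $c_0$ small makes $T$ and $T/m$ as large as needed.

\paragraph{Step 1: a conserved quantity.} The state is $h=(\tau,u,w,z)\in\R\times\R^{dm}\times\R\times\R$, and the readout is $z$. Given smooth functions $E(\tau,x)\in\R^{dm}$ and $\Psi(\tau,u)\in\R$ with $\Psi(0,0)=0$, let $f_{E,\Psi}$ be the cell
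\begin{equation}\label{eq:cell}
\dot\tau=1,\qquad \dot u=E,\qquad \dot w=\partial_\tau\Psi+\langle\nabla_u\Psi,E\rangle,\qquad \dot z=\tfrac12(w-\Psi).
\end{equation}
By the chain rule, $w-\Psi(\tau,u)$ stays equal to zero along the ODE, for every input. Hence $z$ stays equal to zero as well.

In the scheme, the value of $\tau$ at stage $i$ of step $j$ is $t_{j,i}=(j+\mathsf c_i)/T$. We fix two smooth functions from $\R$ to $[0,1]$: a nonzero function $\zeta$ supported in $[\frac12,\frac34]$, and a function $\omega$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. A small constant $\eps_0$ will be chosen in Step~3.

\paragraph{Step 2: encoding the input.} Let $\rho=L/(2m)$ and $D=dm$. Take $a=(a_1,\dots,a_m)$ in the cube $[-\rho/\sqrt d,\rho/\sqrt d]^D$, with $a_l\in\R^d$, and put $a_0=0$. Let $X^a$ move linearly from $a_{l-1}$ to $a_l$ during the first quarter of $[\frac{l-1}{4m},\frac l{4m}]$, stay at $a_l$ during the rest of this interval, and stay at $a_m$ after time $\frac14$. Its total variation is at most $2m\rho=L$, so $X^a\in\X$. Define
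\[
\zeta_l(\tau)=\zeta(4m\tau-l+1),\qquad E(\tau,x)=\eps_0\Big(\zeta_l(\tau)\,\omega(\|x\|/\rho)\,x\Big)_{1\le l\le m}.
\]
The functions $\zeta_l$ have disjoint supports, contained in $(0,\frac14)$. Since $|\zeta_l'|\le Cm$ and $\|\omega(\|x\|/\rho)x\|\le2\rho\le1/m$, the map $E$ is $C\eps_0$-Lipschitz.

The path $X^a$ equals $a_l$ at all times within $1/(16m)$ of the support of $\zeta_l$. If $T\ge16m$, every stage with $\zeta_l(t_{j,i})\ne0$ therefore reads the input $a_l$. Throughout the steps $j\ge T/4$, we consequently have
\[
u=(\kappa_la_l)_{1\le l\le m},\qquad\text{where}\quad\kappa_l=\frac{\eps_0}T\sum_{j,i}\mathsf b_i\,\zeta_l(t_{j,i}).
\]
Comparing each step with the integral over $[j/T,(j+1)/T]$ gives
\[
\Big|\frac{\kappa_l}{\eps_0}-\frac1{4m}\int\zeta\Big|\le\frac{\sum_i|\mathsf b_i|}T\int|\zeta'| .
\]
Thus $\kappa_l\ge c\eps_0/m$ when $c_0$ is small.

The unit ball of $\R^D$ has volume at most $(5/\sqrt D)^D$. A maximal $s$-separated subset of the cube therefore has at least $\big(2\rho\sqrt m/(5s)\big)^D$ elements. With $s=LN^{-1/D}/(5\sqrt m)$, we obtain $N$ paths $X^1,\dots,X^N$ whose final values $u^1,\dots,u^N$ of $u$ satisfy
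\begin{equation}\label{eq:codes}
\|u^\nu-u^{\nu'}\|\ge4r\quad(\nu\ne\nu'),\qquad\text{where}\quad r=c\,\eps_0Lm^{-3/2}N^{-1/D}.
\end{equation}

\paragraph{Step 3: releasing the label.} Given $y\in\{-1,1\}^N$, let
\[
\gamma_0=\eps_0\min\{1/T,r\},\qquad\varphi(u)=\gamma_0\sum_\nu y_\nu\,\omega(\|u-u^\nu\|/r).
\]
By \eqref{eq:codes}, at most one term is nonzero at each point. Hence $\varphi(u^\nu)=y_\nu\gamma_0$, $|\varphi|\le\eps_0/T$, and $\|\nabla\varphi\|\le C\eps_0$. Fix a smooth $1$-periodic function $P$ with $P(\mathsf c_i)=0$ and $P'(\mathsf c_i)=1$ for all $i$, and set
\[
\chi(\tau)=\frac1T\zeta(\tau)P(T\tau),\qquad\Psi(\tau,u)=\chi(\tau)\varphi(u).
\]
Since $\chi\zeta_l=0$ for all $l$, the third equation of \eqref{eq:cell} reduces to $\dot w=\chi'(\tau)\varphi(u)$. We have $|\chi|+|\chi'|\le C$ and $|\chi''|\le CT$, so both $\chi\varphi$ and $\chi'\varphi$ are $C\eps_0$-Lipschitz. The cell $f=f_{E,\Psi}$ is thus $(\frac12+C\eps_0)$-Lipschitz in $(h,x)$. We fix $\eps_0$ so that this constant is at most $\frac34$. Note also that $f(0,0)=(1,0,0,0)$.

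At every stage, $\chi(t_{j,i})=0$ and $\chi'(t_{j,i})=\zeta(t_{j,i})$. If $\zeta(t_{j,i})\ne0$ and $T\ge4$, then $j\ge T/4$, so that $u=u^\nu$ on input $X^\nu$. The computed pair $(w,z)$ is therefore exactly $y_\nu\gamma_0$ times the numerical solution of the fixed system $\dot w=\zeta(t)$, $\dot z=w/2$. The scheme is consistent, so the final value of $z$ in this numerical solution tends to $J=\frac12\int_0^1(1-t)\zeta(t)\,dt>0$. For large $T$, we conclude that
\begin{equation}\label{eq:margin}
y_\nu z_T(X^\nu)>\tfrac12J\gamma_0,\qquad1\le\nu\le N .
\end{equation}

\paragraph{Step 4: enforcing $(A_2)$.} Choose polynomials $E_\ell\to E$ and $\Psi_\ell\to\Psi$, with convergence in $\mathscr C^2$ on the balls of radius $8$. Since $E$ and $\Psi$ vanish near the origin, we may assume that $E_\ell$, $\Psi_\ell$, and their first derivatives vanish at the origin. Let $\sigma$ be a smooth cutoff on $\R^{e+d}$, equal to $1$ on the ball of radius $7$ and supported in the ball of radius $8$. Put
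\[
f_\ell=\sigma f_{E_\ell,\Psi_\ell}+(1-\sigma)f .
\]
Then $f_\ell(0,0)=f(0,0)$, and $f_\ell-f$ tends to zero uniformly, together with its first derivatives. For large $\ell$, the network with cell $f_\ell$ is thus normalized and still satisfies \eqref{eq:margin}.

For this network, $M+L<7$. The trajectories $(H_t,X_t)$ therefore stay in the ball where $f_\ell=f_{E_\ell,\Psi_\ell}$, and Step~1 shows that the network is invisible. On this ball, order the variables as $x,\tau,u,w,z$. The time derivative of each state variable is a polynomial in the preceding variables. We can thus assign positive integer weights to the variables, in this order, so that every $D_i$ strictly lowers the weighted degree of polynomials. It follows that $\Lambda_k=0$ for all large $k$, and $(A_2)$ holds. \qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

We modify the previous proof, with constants now depending on $k$ and $L$. Take $m=\lceil\log N\rceil$. The derivative of order $l$ of $E$ has norm at most $C\eps_0m^{l-1}$. We multiply $E$ by $m^{1-k}$, so that its derivatives of orders $1,\dots,k$ have norm at most $C\eps_0$. Then \eqref{eq:codes} holds with $r=c\eps_0m^{-k-1/2}\le1$. In Step~3, we take
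\[
\gamma_0=\eps_0r^k,\qquad\chi(\tau)=-\int_{-\infty}^\tau\zeta .
\]
We still have $\chi\zeta_l=0$. The derivatives of $\chi\varphi$ and $\chi'\varphi$ of order at most $k$ have norm at most $C\eps_0$. For small $\eps_0$, the derivatives of $f$ of orders $1,\dots,k$ are therefore bounded by $\frac34$.

On input $X^\nu$, recursion \eqref{eq:rnn} and the error estimate for the trapezoidal rule give
\[
w_j-\Psi(j/T,u_j)=y_\nu\gamma_0\Big(\int_0^{j/T}\zeta-\frac1T\sum_{i<j}\zeta(i/T)\Big)=y_\nu\gamma_0\Big(\frac{\zeta(j/T)}{2T}+O(T^{-2})\Big).
\]
Summing over $j$, we get
\[
y_\nu z_T=\frac{\gamma_0}{4T}\Big(\int\zeta+O(1/T)\Big)\ge c\,T^{-1}(\log N)^{-k(k+1/2)}.
\]
Step~4, with approximation in $\mathscr C^{k+1}$, completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:memory}}

On sequences $g=(g_0,\dots,g_{T-1})$ in $\R^e$, define a Euclidean norm and a map by
\[
|g|_*^2=\frac1T\sum_{j<T}\exp(-8j/T)\|g_j\|^2,\qquad \Phi(g,X)_j=\frac1T\sum_{i<j}f(g_i,x_{i+1}).
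\]
The trajectory $h(X)=(h_0,\dots,h_{T-1})$ is a fixed point of $\Phi(\cdot,X)$. We have
\[
\exp(-4j/T)\,\|\Phi(g,X)_j-\Phi(g',X)_j\|\le\frac1T\sum_{i<j}\exp\big(-4(j-i)/T\big)\exp(-4i/T)\,\|g_i-g'_i\|,
\]
and $\frac1T\sum_{l\ge1}\exp(-4l/T)\le\frac14$. By Young's convolution inequality, $\Phi(\cdot,X)$ is $\frac14$-Lipschitz for $|\cdot|_*$.

For fixed $g$, we can write $\Phi(g,X)=\frac1T\sum_{i<T}\varphi_{i+1}(x_{i+1})$, where $\varphi_{i+1}(x)=(\mathbf 1_{j>i}f(g_i,x))_{j<T}$ is $1$-Lipschitz for $|\cdot|_*$. Lemma~\ref{lem:additive} thus applies to the set $\Phi(g,\X)$.

Let $\mathcal E(\eps)=\log\Ncov(\{h(X):X\in\X\},\eps)$, for the norm $|\cdot|_*$. If $|h(X)-g|_*\le2\eps$, then $|h(X)-\Phi(g,X)|_*\le\eps/2$. For each center $g$ of a $2\eps$-cover, we cover $\Phi(g,\X)$ by balls of radius $\eps/2$. This shows that
\[
\mathcal E(\eps)\le\mathcal E(2\eps)+Cd(L/\eps)^{2/3}.
\]
The trajectories form a bounded set, so $\mathcal E(2^l\eps)=0$ for large $l$. Summing the geometric series gives $\mathcal E(\eps)\le Cd(L/\eps)^{2/3}$.

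Now fix $j\le T$. If $|h(X)-g|_*\le\eps$, the Cauchy--Schwarz inequality gives
\[
\Big\|h_j(X)-\frac1T\sum_{i<j}f(g_i,x_{i+1})\Big\|\le\exp(4)\,\eps .
\]
For each center $g$ of an $\eps$-cover, we apply Lemma~\ref{lem:additive} to the sum in this display. After rescaling $\eps$, this proves the upper bound. The converse is \eqref{eq:codes} with $N=2^{dm}$. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

For a normalized network, $2+\|h_{j+1}\|\le(1+1/T)(2+\|h_j\|)$. Hence $\|h_j\|\le4$, and $\|f(h_j,x)\|\le6$ whenever $\|x\|\le1$. Let $0<\eps\le1$. Since $\|h_j-h_{j'}\|\le6|j-j'|/T$, it is enough to apply Proposition~\ref{prop:memory} at $O(1/\eps)$ values of $j$ to cover the reachable set $\{h_j(X):j\le T,\ X\in\X\}$. This set therefore contains an $\eps$-net $p_1,\dots,p_Q$, with repetitions allowed, where $Q=\lceil\exp(Cd\eps^{-2/3})\rceil$ does not depend on the network. Increasing $C$ if necessary, fix also an $\eps$-net $q_1,\dots,q_Q$ in the unit ball of $\R^d$.

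\paragraph{A finite description of each network.} Consider the $D=Q+Q^2$ vectors $p_k$ and $f(p_k,q_l)$. Adding idle coordinates to the state, or applying an orthogonal change of coordinates, affects neither the output nor the normalization. We may therefore assume that these vectors lie in $\R^D\times\{0\}$. Round each of them, as well as the vector formed by the first $D$ coefficients of $\psi$, to a fixed $\eps$-net of the ball of radius $6$ in $\R^D$. There are at most $(13/\eps)^{D(D+1)}$ possible results.

Let $(f,\psi)$ and $(f',\psi')$ give the same result, and pad them to a common width. Let $h$ be reachable for the first network and let $\|x\|\le1$. Choose $p_k$ and $q_l$ within $\eps$ of $h$ and $x$. The corresponding point $p'_k$ of the second network is within $3\eps$ of $h$, so
\begin{align*}
\|f(h,x)-f'(h,x)\|&\le\|f(h,x)-f(p_k,q_l)\|+\|f(p_k,q_l)-f'(p'_k,q_l)\|+\|f'(p'_k,q_l)-f'(h,x)\|\\
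&\le2\eps+2\eps+4\eps .
\end{align*}
By \eqref{eq:gronwall}, $\|h_T-h'_T\|\le22\eps$ for every input. With $p_k$ within $\eps$ of $h_T$, we obtain
\[
|z_T-z'_T|\le|(\psi-\psi')(h_T-p_k)|+|(\psi-\psi')(p_k)|+\|h_T-h'_T\|\le2\eps+8\eps+22\eps .
\]
The outputs of all normalized networks thus admit a $32\eps$-net, for the supremum norm on $\X$, whose cardinality has logarithm at most $\exp(C_1d\eps^{-2/3})$, with $C_1$ absolute.

\paragraph{The uniform deviation.} The loss is $1$-Lipschitz and takes values in $[0,5]$. Hoeffding's maximal inequality, applied to the net, gives
\[
\esp\sup_\theta|\risk(\theta)-\emp(\theta)|\le64\eps+C\sqrt{\exp(C_1d\eps^{-2/3})/n}.
\]
Take $\eps=(2C_1d/\log n)^{3/2}$. If $\eps\le1$, the last term equals $Cn^{-1/4}$, which is at most a constant times $(\log n)^{-3/2}$. If $\eps>1$, the result follows from the boundedness of the loss. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

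\paragraph{Upper bound.} The first estimate is the argument of \citet{fmvb}. By \eqref{eq:embedding}, replacing $z_T$ by $\langle\alpha,S(\bar X)\rangle$ changes each risk by at most $C/T$. Symmetrization, contraction, and the Rademacher bound for a Hilbert ball \citep{bartlett2002} then give
\[
\esp\sup_{\theta\in\Theta}\big(\risk(\theta)-\emp(\theta)\big)\le\frac{CB}{(1-L)\sqrt n}+\frac CT .
\]
The upper bound follows by taking the smaller of this estimate and that of Proposition~\ref{prop:uniform}.

\paragraph{The term $\Gamma$.} Apply Theorem~\ref{thm:shatter} to recursion \eqref{eq:rnn}, with
\[
N=nT^2,\qquad m=\min\big\{\lceil(\log N)/d\rceil,\lfloor c_0T\rfloor\big\}.
\]
Since $n\le2^{dT}$, we have $\log N\le3dT$, and so $N^{1/(dm)}\le C$. Moreover, $m\le(\log n)/d+2\log T+1$. The margin $\gamma$, which we may take to be at most $1$, therefore satisfies
\[
\gamma\ge c\min\Big\{\frac1T,\Big(\frac d{\log n}\Big)^{3/2},\frac1{(\log T)^{3/2}}\Big\}\ge c\,\Gamma .
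\]
As $\Gamma\ge T^{-3/2}$, we also have $\gamma\ge2T^{-2}$ for $T\ge T_0$.

Give the $N$ paths arbitrary fixed labels, and let $(X,y)$ be uniform on the resulting pairs. For each set $I$ of $n$ paths, choose a network from Theorem~\ref{thm:shatter} that is correct with margin $\gamma$ on $I$ and wrong outside $I$. These networks form a finite family $\Theta$, and they have $\alpha=0$ by Proposition~\ref{prop:zero}. Every sample is contained in some $I$, so $\emp(\widehat\theta_n)\le1-\gamma$. Every member of $\Theta$ has misclassification probability $1-n/N\ge1-\gamma/2$. This proves \eqref{eq:sure}. The hinge risk dominates the misclassification probability, so $\Delta\ge c\,\Gamma$ for all $B\ge0$.

\paragraph{The term $B/\sqrt n$.} Take $e=1$, $\psi(h)=h$, and the two constant cells $f=\pm(1-L)B/2$. These networks are normalized, satisfy $(A_2)$, and have $\|\alpha\|=B$. With uniformly random labels, both have risk $1$, whereas
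\[
\esp\,\emp(\widehat\theta_n)=1-\frac{(1-L)B}2\,\esp\Big|\frac1n\sum_{i=1}^ny^{(i)}\Big|\le1-\frac{cB}{\sqrt n}
\]
by Khintchine's inequality. Hence $\Delta\ge c\max\{B/\sqrt n,\Gamma\}$, which completes the proof. \qed

\end{document}
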